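\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\par\smallskip\emph{Step #1: #2}\ }
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.4em}

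\title{An Exact Criterion for Terminal Localization of\\ Empirical Reverse Diffusions under Critical Score Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the reverse Ornstein--Uhlenbeck diffusion of a finite training set with minimal separation $\Lambda$, perturbed by a progressively measurable score error with a deterministic envelope $E$. Liao proved that the trajectory selects one training point, and converges to it, when $A_E(t)=t\int_t^TE(\sigma)\sigma^{-1}\dd\sigma$ tends to zero. We determine exactly which envelopes force the selection. The nearest training point is almost surely eventually constant, for every error below $E$, if and only if a scalar Brownian motion almost surely satisfies $2A_E(t)+\sqrt2W_t<\Lambda/2$ for all small $t$. The envelope may have arbitrary spikes. For $E(t)=\kappa/t$ the criterion is $\kappa<\Lambda/4$. Under the criterion, one terminal window serves all errors and all initial laws. The trajectory equals the selected point plus the signed linear response to the error, up to an iterated-logarithm term with a sharp constant, and it converges to that point exactly when the response vanishes. We also give explicit dimension-free windows, and the exact exponential rate of their worst-case failure probability, both under Liao's condition and for $E(t)=\kappa/t$.
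\end{abstract}

\section{Introduction}\label{sec:intro}

A score-based generative model samples by running a noising diffusion backwards \cite{anderson,song}. When the target is a finite training set and the score is exact, every trajectory ends at a training point, which is the basic mechanism behind memorization \cite{baptista,biroli}. A learned score carries an error, and this error may blow up as the noising time $t$ decreases to zero. We ask how large it can be before the sampler ceases to select a training point.

Liao \cite[Theorem~2.1]{liao} proved selection and convergence for errors that are $o(1/t)$ in a weighted average sense. His proof first forces the distance to the training set to vanish, and then traps the trajectory near one point. For errors of order $1/t$ the distance need not vanish, so this route is closed. It also produces a terminal window that depends on the particular error and initial law.

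We follow instead the distance to the boundaries of the Voronoi cells of the training set. This leads to a necessary and sufficient condition. For envelopes $E(t)=\kappa t^{-\gamma}$ and minimal separation $\Lambda$, the picture is as follows.
\begin{center}
\begin{tabular}{p{0.29\linewidth}p{0.29\linewidth}p{0.29\linewidth}}
\multicolumn{1}{c}{$\gamma<1$}&\multicolumn{1}{c}{$\gamma=1$, $\kappa<\Lambda/4$}&\multicolumn{1}{c}{$\gamma=1$, $\kappa\ge\Lambda/4$}\\[3pt]
{\raggedright Selection and convergence for every error \cite{liao}\par}&
{\raggedright Selection for every error; convergence exactly when the signed response vanishes\par}&
{\raggedright Selection can fail, and the limit can be the midpoint of two training points\par}
\end{tabular}
\end{center}

We use the model of \cite{liao}. Let $S=\{y_1,\dots,y_N\}\subset\R^d$ consist of $N\ge2$ distinct points, and put
\[
\Lambda\triangleq\min_{i\ne j}|y_i-y_j|,\qquad \bar\Lambda\triangleq\max_{i,j}|y_i-y_j|,\qquad a_t\triangleq e^{-t}.
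\]
Let $w(\cdot,t)$ be the density of the equally weighted Gaussian mixture with \emph{moving centers} $a_ty_i$ and covariance $(1-a_t^2)I_d$. For a fixed $T>0$, generation is described by
\begin{equation}\label{eq:sde}
\dd\widehat X_r=\bigl[\widehat X_r+2\nabla\log w(\widehat X_r,T-r)+2e_r\bigr]\dd r+\sqrt2\dd\widehat B_r,\qquad 0\le r<T.
\end{equation}
We write $X_t\triangleq\widehat X_{T-t}$, so generation starts from $X_T$ and ends as $t\downarrow0$.

An \emph{envelope} is a deterministic measurable function $E:(0,T]\to[0,\infty)$ that is square integrable on $[\delta,T]$ for every $\delta>0$. An \emph{admissible sampler} for $E$ is a continuous adapted solution of \eqref{eq:sde} in which $e$ is progressively measurable and $|e_r|\le E(T-r)$ almost everywhere. The law of $X_T$ is arbitrary. So is the filtered space carrying the Brownian motion $\widehat B$, subject to the usual conditions. Define
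\begin{equation}\label{eq:responses}
\begin{gathered}
A_E(t)\triangleq t\int_t^T\frac{E(\sigma)}{\sigma}\dd\sigma,\\
\cR_e(t)\triangleq2\sinh t\int_t^T\frac{e_{T-\sigma}}{\sinh\sigma}\dd\sigma,\qquad
R_E(t)\triangleq2\sinh t\int_t^T\frac{E(\sigma)}{\sinh\sigma}\dd\sigma .
\end{gathered}
\end{equation}
The vector $\cR_e$ is the \emph{signed response}. We have $|\cR_e|\le R_E$, and $R_E$ and $A_E$ are comparable up to constants depending on $T$. The hypothesis of \cite[Theorem~2.1]{liao} is $A_E(t)\to0$. We replace it by the following one.

\begin{assumption}[Brownian criterion]\label{ass}
For a standard scalar Brownian motion $W$, almost surely,
\begin{equation}\label{eq:criterion}
2A_E(t)+\sqrt2\,W_t<\frac\Lambda2\qquad\text{for all sufficiently small }t>0 .
\end{equation}
\end{assumption}

This is a condition on the function $E$ and the number $\Lambda$ alone. We say that there is a \emph{tie} at time $t$ if $i\mapsto|X_t-a_ty_i|$ has several minimizers, and we let $I_t$ be the smallest minimizer. Let $\cT_b$ be the event that there is a tie in $(0,b]$. Outside $\cT_b$, continuity makes $I_t$ constant on $(0,b]$. A trajectory \emph{localizes} if it has no tie in some such terminal window. We treat convergence to the selected point as a separate question.

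\begin{theorem}[Exact criterion, simplified form]\label{thm:intro}
Every admissible sampler for $E$ localizes almost surely if and only if Assumption~\ref{ass} holds. In that case the selected index $I_\infty$ satisfies
\[
X_t=y_{I_\infty}+\cR_e(t)+O\bigl(\sqrt{t\log\log(1/t)}\bigr)\qquad\text{a.s. as }t\downarrow0 .
\]
\end{theorem}

\begin{remark}[Meaning of the criterion]
The nearest Voronoi boundary lies at distance $\Lambda/2$ from the training set. Condition \eqref{eq:criterion} says that the largest possible response, together with the noise, eventually fails to cover this distance. Sufficiency is the difficult direction. The attraction is weaker near a boundary, several boundaries may meet, and the error may exploit both facts at times when $E$ is far larger than $1/t$.
\end{remark}

The closest earlier work is \cite{liao}. Besides the theorem already mentioned, it proves that each training point has positive terminal probability when $A_E\to0$. At the critical scale, \cite[Proposition~2.11]{liao} treats the error $\kappa\xi/t$ with a fixed unit vector $\xi$ and $\kappa<\Lambda/64$, switched on after the exact sampler has nearly converged, and obtains a displaced limit with high probability. That paper points out that it does not classify critical errors, does not show its condition to be necessary, and gives no window that is uniform over errors \cite[Remarks~2.2 and~2.12]{liao}.

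Other results allow more general targets and different errors. Pidstrigach \cite{pidstrigach} obtains terminal limits when the Girsanov density is uniformly integrable. Liu and Zuazua \cite[Section~3]{liuzuazua} prove endpoint convergence for mixed empirical scores, possibly to a Voronoi interface. They allow errors with $\int_0^Tt|e_{T-t}|^2\dd t<\infty$, which excludes the critical scale. Alieva, Iyer, Novikov and Ryzhik \cite[Theorem~1.1]{ainr} prove convergence to a compact data manifold when the \emph{relative} score error of the standard sampler is below $1/2$. Such an error can be of order $1/t$, but it vanishes wherever the score does. Our errors obey no such constraint, and neither result contains the other. Support recovery is also studied for stationary laws in \cite{li} and under guidance in \cite{cao}. The role of noise in leaving the midpoint between two modes is analyzed in \cite{ashiq}.

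We make two contributions. First, Theorem~\ref{thm:main} replaces the condition $A_E\to0$ by the exact criterion, makes the terminal window uniform, and characterizes convergence path by path. It yields convergence for errors of critical size whose effects cancel. Second, Theorem~\ref{thm:window} gives explicit windows that do not depend on $d$, and identifies the best exponential rate for their failure probability.

The proof starts from the stochastic-localization coordinates \cite{montanari} used in \cite{liao}. In these coordinates, the distance to the bisector of two competing points is compared with a reflected Brownian motion with a deterministic, possibly very irregular, drift. A Cameron--Martin argument shows that this motion has times of steep increase near its minimum, at which the weakened attraction is overcome. A piecewise linear potential then shows that three points cannot keep competing. Eventually only one pair matters, and the scalar criterion decides the outcome. The explicit windows use the function $\sum_{i\ne j}\sqrt{\pi_i\pi_j}$ of the posterior weights, which we borrow from the theory of quantum non-demolition measurements \cite{csr}. Taking a fractional power of a Lyapunov function to absorb a score error appears in \cite[Lemma~2.1]{ainr}.

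Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves sufficiency and positivity. Section~\ref{sec:sharp} proves necessity, the explicit bounds and the examples, and Section~\ref{sec:conclusion} discusses the scope. Appendix~\ref{app} contains the construction of steep times.

\section{Main results}\label{sec:main}

\begin{theorem}[Uniform localization and its converse]\label{thm:main}
Let $E$ be an envelope. If Assumption~\ref{ass} holds, then \textup{(i)} and \textup{(ii)} hold.
\begin{enumerate}
\item \emph{Uniform terminal estimate.} For $\alpha,\varepsilon\in(0,1)$ there is $b\in(0,T)$, depending only on $S,T,E,\alpha,\varepsilon$, with the following property. For every admissible sampler, with probability at least $1-\alpha$, there is no tie in $(0,b]$ and
\begin{equation}\label{eq:uniform}
\bigl|X_t-a_ty_{I_b}-\cR_e(t)\bigr|\le\frac{\sinh t}{\sinh T}|X_T|+(2+\varepsilon)\sqrt{t\log\log(1/t)},\qquad 0<t\le b .
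\end{equation}
\item \emph{Almost-sure behavior.} Every admissible sampler has a random index $I_\infty$ which, almost surely, is the only minimizer of $i\mapsto|X_t-a_ty_i|$ and of $i\mapsto|X_t-y_i|$ for all small $t$. Moreover,
\begin{equation}\label{eq:lil}
\limsup_{t\downarrow0}\frac{|X_t-y_{I_\infty}-\cR_e(t)|}{\sqrt{t\log\log(1/t)}}=2\qquad\text{a.s.}
\end{equation}
Up to a null set, $X_t$ converges to a training point if and only if $\cR_e(t)\to0$. Finally, $\Prob(I_\infty=i)>0$ for every $i$.
\item \emph{Converse.} If Assumption~\ref{ass} fails, then for every initial law there is an admissible sampler which, with positive probability, has ties at arbitrarily small times.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the earlier estimate]
If $A_E\to0$, then Assumption~\ref{ass} holds and $|\cR_e|\le R_E\to0$. Replacing $|X_T|$ by a quantile in \eqref{eq:uniform} gives a deterministic bound tending to zero. This recovers the localization, convergence and full-support conclusions of \cite{liao}. The Brownian term there has leading constant at least $4\sqrt2$. By \eqref{eq:lil}, the constant $2$ cannot be lowered.
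\end{remark}

\begin{corollary}[The critical scale]\label{cor:critical}
\leavevmode
\begin{enumerate}
\item Assumption~\ref{ass} holds if $\limsup_{t\downarrow0}A_E(t)<\Lambda/4$, and fails if this upper limit exceeds $\Lambda/4$.
\item For $E(t)=\kappa/t$ it holds exactly when $\kappa<\Lambda/4$. In that case the error $e_{T-t}=\kappa\xi/t$, $|\xi|=1$, gives $X_t\to y_{I_\infty}+2\kappa\xi$ almost surely. If $\kappa\ge\Lambda/4$, some admissible sampler converges with positive probability to the midpoint of a closest pair of training points.
\item If $E(t)=\Lambda/(4t)-c\sqrt{t^{-1}\log\log(1/t)}$ near zero, then the assumption holds for $c>1/2$ and fails for $c<1/2$.
\item All admissible samplers converge almost surely to a training point if and only if $A_E(t)\to0$.
\end{enumerate}
\end{corollary}

For regular envelopes the criterion is an integral test. Suppose that $\varphi(t)=(\Lambda/2-2A_E(t))/\sqrt{2t}$ is positive and nonincreasing near zero, and that $\sqrt t\,\varphi(t)$ is nondecreasing there. Kolmogorov's test \cite[\S\S1.8, 4.12]{itomckean} then says that \eqref{eq:criterion} is equivalent to
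\[
\int_{0+}\varphi(t)e^{-\varphi(t)^2/2}\,\frac{\mathrm dt}{t}<\infty .
\]

The next example shows that cancellation gives convergence beyond the condition $A_E\to0$, and that $\Lambda/4$ is also the limit of this phenomenon.

\begin{example}[Critical errors with vanishing response]\label{ex}
\leavevmode
\begin{enumerate}
\item Let $e_{T-t}=\kappa t^{-1}\sin(1/t)\xi$, with $|\xi|=1$ and $0<\kappa<\Lambda/4$. No envelope of this error satisfies $A_E\to0$. Nevertheless $|X_t-y_{I_\infty}|=O(\sqrt{t\log\log(1/t)})$ almost surely.
\item For $S=\{-1,1\}\subset\R$ there is a deterministic error such that $\cR_e(t)\to0$, the envelope $E(t)=|e_{T-t}|$ satisfies $A_E(t)\to\Lambda/4$, and $\Prob(X_t\to0)>0$.
\end{enumerate}
\end{example}

For the explicit windows, suppose that $E\le E_1+E_2$ for two envelopes $E_1,E_2$. For $0<p<1$ put
\[
\Gamma_p(t)\triangleq\frac{\Lambda^2}{16}(\coth t-\coth T)-\bar\Lambda\int_t^T\frac{E_1(\sigma)}{\sinh\sigma}\dd\sigma-\frac1{1-p}\int_t^TE_2(\sigma)^2\dd\sigma .
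\]
If $E_2=0$, we also allow $p=1$ and omit the last term. Let $\mathcal N(t)\triangleq\sqrt2\sinh t\int_0^{T-t}\dd\widehat B_r/\sinh(T-r)$. This Gaussian process does not depend on the error.

\begin{theorem}[Explicit windows and the optimal exponent]\label{thm:window}
\leavevmode
\begin{enumerate}
\item Every admissible sampler satisfies
\begin{equation}\label{eq:tie-bound}
\Prob(\cT_b)\le(N-1)^p\exp\Bigl(-p\inf_{0<t\le b}\Gamma_p(t)\Bigr),\qquad 0<b<T .
\end{equation}
Suppose that $\theta(t)\triangleq(N-1)\alpha^{-1/p}e^{-\Gamma_p(t)}<1$ on $(0,b]$. Then, with probability at least $1-\alpha$, there is no tie in $(0,b]$ and, on this window,
\begin{equation}\label{eq:explicit}
\bigl|X_t-a_ty_{I_b}-\cR_e(t)-\mathcal N(t)\bigr|
\le\sinh t\left[\frac{|X_T-a_Ty_{I_b}|}{\sinh T}+\bar\Lambda\coth b+\bar\Lambda\int_t^b\frac{\theta(\sigma)}{\sinh^2\sigma}\dd\sigma\right].
\end{equation}
\item Let $E(t)=\kappa/t+E_1(t)$, where $0\le\kappa<\Lambda/4$ and $A_{E_1}(t)\to0$. With the supremum taken over admissible samplers,
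\[
\lim_{b\downarrow0}\,b\log\sup\Prob(\cT_b)=-\frac{(\Lambda-4\kappa)^2}{16}.
\]
A single deterministic error attains this rate from every initial law.
\end{enumerate}
\end{theorem}

The case $\kappa=0$ covers every envelope in \cite[Theorem~2.1]{liao}. As a critical instance, if $E(t)\le\kappa/\sinh t$ with $\kappa<\Lambda/4$, then $E_1=0$ and $p=1-4\kappa/\Lambda$ give
\[
\Prob(\cT_b)\le(N-1)^{1-4\kappa/\Lambda}\exp\Bigl[-\frac{(\Lambda-4\kappa)^2}{16}(\coth b-\coth T)\Bigr].
\]

\section{Proofs of localization and positivity}\label{sec:proof}

We first rewrite the equation and the criterion in new coordinates. We then treat the competition between two points, rule out competition among three, and combine the two arguments. The letter $C$ denotes constants depending only on $S\subset\R^d$.

\subsection{Change of variables and the scalar criterion}

Put $\lambda=\Lambda/2$. With $t=T-r$, define
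\[
q\triangleq\lambda^2(\coth t-1),\qquad Z_q\triangleq\frac{\lambda X_t}{\sinh t},\qquad z_i\triangleq\frac{y_i}\lambda,\qquad u_q\triangleq\frac{2\sinh t}\lambda\,e_r .
\]
The new time runs from $q_0=\lambda^2(\coth T-1)$ to infinity. Let $(\G_q)$ be the time-changed filtration. Since $\dd q=\lambda^2\dd r/\sinh^2t$, the process $B_q=\lambda\int_0^r\dd\widehat B_{r'}/\sinh(T-r')$ is a $(\G_q)$-Brownian motion with $B_{q_0}=0$. The posterior weights of the mixture components, and the rescaled posterior mean, are
\[
\pi_i=\frac{e^{\ell_i}}{\sum_ke^{\ell_k}},\qquad \ell_i(q,z)=\frac{z\cdot z_i}2-\frac{q|z_i|^2}4,\qquad m=\sum_i\pi_iz_i .
\]
Functions of $(q,z)$ are evaluated along $(q,Z_q)$ when the argument $z$ is omitted. The exact drift in \eqref{eq:sde} equals $-X_t\coth t+\sum_i\pi_iy_i/\sinh t$, so the product rule gives
\begin{equation}\label{eq:Z}
\dd Z_q=(m+u_q)\dd q+\sqrt2\dd B_q,\qquad |u_q|\le F'(q)\ \text{ a.e.},\qquad F(q)\triangleq\frac{\lambda R_E(t)}{\sinh t}.
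\end{equation}
Up to the factor $\lambda$, this is the transformation in \cite[Section~3.1]{liao}. The function $F$ is nondecreasing and locally absolutely continuous, with $F(q_0)=0$. Integrating \eqref{eq:Z} and using $Z_q-qz_i=\lambda(X_t-a_ty_i)/\sinh t$, we obtain for each $i$
\begin{equation}\label{eq:identity}
X_t-a_ty_i-\cR_e(t)=\frac{\sinh t}{\sinh T}(X_T-a_Ty_i)+\frac{\sinh t}\lambda\Bigl[\sqrt2B_q+\int_{q_0}^q(m-z_i)\Bigr].
\end{equation}
On bounded intervals the drift in \eqref{eq:Z} is dominated by a deterministic $L^2$ function, so Girsanov's theorem removes it. Hence
\begin{equation}\label{eq:support}
\Prob(Z_s\in O)>0\qquad\text{for every $s>q_0$ and every open ball }O .
\end{equation}

Let $d_{ij}=|z_i-z_j|$ and $\rho=\bar\Lambda/\lambda$, so that $2\le d_{ij}\le\rho$ for $i\ne j$. Define
\[
\nu_{ij}\triangleq\frac{z_i-z_j}{d_{ij}},\qquad D_{ij}(q,z)\triangleq\nu_{ij}\cdot\Bigl(z-q\,\frac{z_i+z_j}2\Bigr),\qquad L_{ij}\triangleq\ell_i-\ell_j=\frac{d_{ij}}2D_{ij}.
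\]
The cell $\cC_i$ is the set of $(q,z)$ where $D_{ij}\ge0$ for all $j\ne i$. On $\cC_i$ we define the \emph{margin} $D\triangleq\min_{j\ne i}D_{ij}$. It is continuous, and ties are its zeros. Since $\pi_j\le e^{-L_{ij}}$,
\begin{equation}\label{eq:mean}
1-\pi_i\le Ne^{-D},\qquad |m-z_i|\le\rho Ne^{-D}\qquad\text{on }\cC_i .
\end{equation}
Put $f(q)\triangleq q-F(q)$. For $q\le q'$, equation \eqref{eq:Z} gives
\begin{equation}\label{eq:linear}
D_{ij}(q')-D_{ij}(q)\ge f(q')-f(q)+\sqrt2\,\nu_{ij}\cdot(B_{q'}-B_q)-\int_q^{q'}|m-z_i| .
\end{equation}

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
Let $W$ be a scalar Brownian motion. If Assumption~\ref{ass} holds, then $f(q)+\sqrt2W_q-q^{2/5}\to\infty$ almost surely, and $f(q)\to\infty$. Otherwise $\liminf_{q\to\infty}(f(q)+\sqrt2W_q)=-\infty$ almost surely.
\end{lemma}

\begin{proof}
The conclusions do not depend on when $W$ starts, so let $W_0=0$. By time inversion and Blumenthal's law, $\liminf(f+\sqrt2W)$ is almost surely a constant $c\in[-\infty,\infty]$. By the Cameron--Martin theorem, this constant is unchanged if we add a function $g$ with $g(0)=0$ and $g'\in L^2(0,\infty)$. The choice $g(q)=\min(q,1)$ gives $c=\pm\infty$. If $c=\infty$, the choice $g(q)=1-(1+q)^{2/5}$ gives the first limit, and averaging over $W$ and $-W$ gives $f\to\infty$.

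It remains to show that $c=\infty$ is equivalent to Assumption~\ref{ass}. We have
\[
\frac{\sinh t}\lambda\bigl(f(q)+\sqrt2W_q\bigr)=O_t-R_E(t),\qquad O_t\triangleq\lambda a_t+\frac{\sqrt2\sinh t}\lambda W_{q(t)} .
\]
For $t\le t'$ the covariance of $O_t$ and $O_{t'}$ is $2e^{-t'}\sinh t$. Thus $O$ is an Ornstein--Uhlenbeck process started at $\lambda$, and its law on $[0,T]$ is equivalent to that of $(\lambda-\sqrt2W_t)$. So $c=\infty$ is equivalent to \eqref{eq:criterion} with $R_E$ in place of $2A_E$.

Either version of the condition makes $A_E$ bounded. In that case $\int_t^{2t}\sigma E(\sigma)\dd\sigma\le4tA_E(t)$ for $t\le T/2$, so $\sigma E(\sigma)$ is integrable on $(0,T]$. As $1/\sinh\sigma=1/\sigma+O(\sigma)$, it follows that
\begin{equation}\label{eq:RA}
R_E(t)=2A_E(t)+O(t)\qquad\text{whenever $A_E$ is bounded}.
\end{equation}
Adding a linear drift to $W$ preserves null sets on $[0,T]$, so the two versions are equivalent.
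\end{proof}

\subsection{Competition between two points}

Fix $i\ne j$. Let $\varsigma=1$ if $D_{ij}>0$ and $\varsigma=-1$ otherwise, and set
\[
V^{ij}_q\triangleq f(q)+\sqrt2\int_{q_0}^q\varsigma\,\nu_{ij}\cdot\dd B,\qquad
\zeta\triangleq\Bigl(\frac{d_{ij}}2-1\Bigr)+(F'+\varsigma\,\nu_{ij}\cdot u),\qquad \chi_{ij}\triangleq1-\pi_i-\pi_j .
\]
The stochastic integral is a scalar Brownian motion. Both summands of $\zeta$ are nonnegative. The second is the part of the envelope that is not spent on pushing toward the bisector. If $\varsigma=1$, then $|m-z_i|\le\rho(e^{-|D_{ij}|}+\chi_{ij})$, and if $\varsigma=-1$ the same bound holds for $|m-z_j|$. Tanaka's formula, with the local time discarded, therefore shows that $Y=|D_{ij}|$ satisfies
\begin{equation}\label{eq:pair}
Y_{q'}-Y_q\ge V^{ij}_{q'}-V^{ij}_q+\int_q^{q'}\bigl(\zeta-\rho e^{-Y}-\rho\chi_{ij}\bigr),\qquad q\le q' .
\end{equation}

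We study this inequality in a scalar setting. Let $V_x=\phi(x)+\sqrt2W_x$ for $x\ge0$, where $\phi$ is continuous and deterministic, with $\phi(x')-\phi(x)\le x'-x$ for $x\le x'$. Every time shift of $V^{ij}$, minus its initial value, has this form. Put $C_*=2+e^2\rho$. We call $s$ \emph{steep up to} $n\in[s,\infty]$ if
\[
V_x-V_s\ge C_*\log(1+x-s)\qquad\text{for all finite }x\in[s,n].
\]

\begin{lemma}[Steep times]\label{lem:steep}
\leavevmode
\begin{enumerate}
\item There is $M_0$, depending only on $\rho$, such that for integers $M\ge M_0$ and $0\le n\le M$ the following holds with probability at least $1-M^{-6}$: some $s\in[0,n]$ is steep up to $n$ and satisfies $V_s\le\min_{[0,n]}V+M^{1/40}$.
\item If $V_x-x^{2/5}\to\infty$ almost surely, then almost surely some time is steep up to $\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Now let $Y\ge0$ be continuous and adapted to a filtration in which $W$ is a Brownian motion. Consider the property
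\begin{equation}\label{eq:star}
Y_{x'}-Y_x\ge V_{x'}-V_x-\rho\int_x^{x'}e^{-Y}-1\qquad\text{for all }x\le x'\text{ in a given interval}.
\end{equation}

\begin{lemma}[Escape and occupation estimates]\label{lem:reflect}
\leavevmode
\begin{enumerate}
\item If $s$ is steep up to $n$ and \eqref{eq:star} holds between $s$ and $n$, then $Y_x\ge V_x-V_s-2$ there.
\item Let $M$ be an integer that is large in terms of $\rho$, let $h=M^{1/20}$ and $0<\tau\le M$, and put $K_x=Y_x-Y_0-(V_x-V_0)$. There are an event of probability at least $1-M^{-4}$ and a random variable $J\ge0$ with $\E J\le6M/h$ such that, on this event, \eqref{eq:star} on $[0,\tau]$ implies
\[
K_\tau\ge-h,\qquad\int_0^\tau e^{-Y}\le h^3(K_\tau+h)+J+1 .
\]
The bounds on the probability and on $\E J$ also hold conditionally on the initial sigma-field.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), as long as $\rho\int_s^xe^{-Y}\le1$, we have $Y_x\ge V_x-V_s-2\ge C_*\log(1+x-s)-2$. This gives $\rho\int_s^xe^{-Y}\le\rho e^2/(C_*-1)<1$, so the value $1$ is never reached.

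For (ii), take the event that the conclusion of Lemma~\ref{lem:steep}(i) holds for all integers $n\le\tau$, and assume \eqref{eq:star}.

\step{1}{$K$ is almost nondecreasing.}
Let $x'\le\tau$ and $n=\lfloor x'\rfloor$. Part (i) gives $Y_n\ge V_n-\min_{[0,n]}V-M^{1/40}-2$. Apply \eqref{eq:star} from $n$ to $x'$, and also from a minimum point of $V$ in $[n,x']$ to $x'$. This yields
\begin{equation}\label{eq:reflected}
Y_{x'}\ge V_{x'}-\min_{[0,x']}V-M^{1/40}-3-\rho .
\end{equation}
Let $x\le x'$. Over an interval on which $Y\ge\log M$, the process $K$ loses at most $\rho+1$. If $\sigma$ is the first time in $[x,x']$ with $Y_\sigma\le\log M$, then \eqref{eq:reflected} gives $K_{x'}-K_\sigma\ge-\log M-M^{1/40}-3-\rho$. Whether or not $\sigma$ exists, for large $M$ we obtain
\begin{equation}\label{eq:monotone}
K_{x'}\ge K_x-h,\qquad 0\le x\le x'\le\tau .
\end{equation}

\step{2}{Time spent near zero.}
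Cut $[0,\tau]$ into at most $2M/h^4$ deterministic intervals of length at most $h^4$. Suppose that the increment of $K$ exceeds $2h$ on exactly $k$ of them. Applying \eqref{eq:monotone} to the at most $k+1$ stretches that remain gives $K_\tau\ge2hk-(k+1)h$. These $k$ intervals therefore have total length at most $h^3(K_\tau+h)$.

On any other interval, with left endpoint $x$, \eqref{eq:monotone} gives $-h\le K_{x'}-K_x\le3h$. There, $Y_{x'}\le h$ implies
\[
Y_x+V_{x'}-V_x\in[-3h,2h].
\]
Let $J$ be the total time, over all intervals of the partition, during which this last condition holds. Given the past at time $x$, the left side has density at most $(4\pi(x'-x))^{-1/2}$. Each interval thus contributes at most $5h^3/\sqrt\pi\le3h^3$ to $\E J$. Finally, the times with $Y>h$ contribute at most $Me^{-h}\le1$ to $\int e^{-Y}$.
\end{proof}

\subsection{Exclusion of a third competitor}

In this subsection $N\ge3$. We add to the margin a small term that measures the distance from a third point along the bisector. For distinct $i,j,k$, define the linear function
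\[
P_{ijk}(q,z)\triangleq L_{ik}\bigl(q,z-D_{ij}(q,z)\nu_{ij}\bigr)=L_{ik}-\tfrac12\bigl(\nu_{ij}\cdot(z_i-z_k)\bigr)D_{ij}.
\]
It is $L_{ik}$ evaluated at the projection of $z$ onto the bisector, where $\ell_i=\ell_j$. Hence $P_{ijk}=P_{jik}$. Its spatial gradient is orthogonal to $\nu_{ij}$ and has norm at most $\rho/2$. The projection of $z_i$ at $q=1$ is $(z_i+z_j)/2$, and therefore
\begin{equation}\label{eq:speed}
P_{ijk}(1,z_i)=\frac{d_{ik}^2+d_{jk}^2-d_{ij}^2}8\ge\frac12-\frac\rho2\Bigl(\frac{d_{ij}}2-1\Bigr).
\end{equation}

Let $M$ be a large integer, and put $h=M^{1/20}$ and $\beta=h^{-4}$. We assume $\beta\rho\le1/4$. On $\cC_i$ define
\[
Q\triangleq\min_{j,k}\,(D_{ij}+\beta P_{ijk}),
\]
where $j,k$ are distinct and different from $i$. On $\cC_i$ we have
\begin{equation}\label{eq:pieces}
\tfrac78D_{ij}\le D_{ij}+\beta P_{ijk}\le\tfrac98D_{ij}+\tfrac18D_{ik}.
\end{equation}
Consequently, on $\cC_i$,
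\begin{equation}\label{eq:Qbounds}
Q\ge\tfrac78D,\qquad D_{ik}\ge8Q-9D_{ij}\quad(i,j,k\text{ distinct}).
\end{equation}
Suppose that a point of $\cC_i$ satisfies $D_{ik}\ge2D_{ij}$ for all $k\ne i,j$. By \eqref{eq:pieces}, each term $D_{ik}+\beta P_{ikl}$ is then at least $D_{ij}+\beta P_{ijk}$, so
\begin{equation}\label{eq:Qpair}
Q=|D_{ij}|+\beta\min_{k\ne i,j}P_{ijk}.
\end{equation}
This formula is symmetric in $i,j$ and applies on $\cC_i\cap\cC_j$. Thus $Q$ is well defined, continuous and piecewise linear, with a Lipschitz constant that does not depend on $M$.

Define deterministic times $s_n$ by $s_n+F(s_n)=q_0+nM$, $n\ge0$. Write $Q_n=Q(s_n,Z_{s_n})$ and $f_n=f(s_n)$.

\begin{lemma}[Drift of the potential]\label{lem:drift}
If $M$ is large enough in terms of $S$, then $\E[(Q_{n+1}-Q_n)^2\mid\G_{s_n}]\le CM^2$ and
\[
\E[Q_{n+1}-Q_n\mid\G_{s_n}]\ge(1+\beta/4)(f_{n+1}-f_n)+2\qquad\text{on }\{Q_n\ge M^2\}.
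\]
\end{lemma}

\begin{proof}
We condition on $\G_{s_n}$, write $\Delta$ for increments over $[s_n,s_{n+1}]$, and put $\tau=s_{n+1}-s_n$. Then $\Delta F=M-\tau$ and $\tau=(M+\Delta f)/2$. The second moment bound follows from $|\Delta Q|\le C(M+|\Delta B|)$.

Let $\Omega_n$ be the event that $\sqrt2B$ and all the processes $V^{ij}-f$ oscillate by at most $M^{2/3}$ on the interval, and that the event of Lemma~\ref{lem:reflect}(ii) holds for every pair $(|D_{ij}|,V^{ij})$. Its complement has probability at most $CM^{-4}$. Let $J$ be the sum of the corresponding random variables, so that $\E J\le CM/h$. On $\Omega_n$ all the $D_{ij}$ and $L_{ij}$ oscillate by at most $C_1M$, with $C_1=C_1(S)$. Suppose that $Q_n\ge M^2$ and $(s_n,Z_{s_n})\in\cC_i$. We claim that on $\Omega_n$
\begin{equation}\label{eq:claim}
\Delta Q\ge\Delta f+\frac{\beta\tau}2-\frac{\beta M}{16}-C\beta J-CM^{2/3}.
\end{equation}

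\step{1}{Far from the boundary.}
Suppose that $D(s_n)\ge(C_1+1)M$. The path then stays in $\cC_i$, and $\int|m-z_i|\le1$ by \eqref{eq:mean}. Consider any function $g=D_{ij}+\beta P_{ijk}$. By \eqref{eq:speed}, $g(1,z_i)\ge1+\beta/2$. By orthogonality, $|\nabla g|\le1+C\beta^2$. Hence
\[
\Delta g\ge(1+\beta/2)\tau-(1+C\beta^2)(\Delta F+M^{2/3}+1).
\]
Since $\beta^2M\le M^{2/3}$, this proves \eqref{eq:claim}.

\step{2}{Near one face.}
Suppose instead that $D_{ij}(s_n)<(C_1+1)M$ for some $j$. By \eqref{eq:Qbounds}, $L_{ik}(s_n)\ge7M^2$ for $k\ne i,j$. Throughout the interval we then have $L_{ik},L_{jk}\ge M^2$ and $Y=|D_{ij}|\le CM$. So the path stays in $\cC_i\cup\cC_j$, formula \eqref{eq:Qpair} applies, and $\rho\int\chi_{ij}\le1$. In particular \eqref{eq:pair} implies \eqref{eq:star}. Put $K=\Delta Y-\Delta V^{ij}$. Lemma~\ref{lem:reflect}(ii) and \eqref{eq:pair} give
\begin{equation}\label{eq:waste}
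K+h\ge0,\qquad\int\zeta\le K+\rho\int e^{-Y}+1\le C\bigl(h^3(K+h)+J+1\bigr).
\end{equation}
The component $u^\perp$ of $u$ orthogonal to $\nu_{ij}$ satisfies
\[
|u^\perp|^2\le(F'-\varsigma\,\nu_{ij}\cdot u)(F'+\varsigma\,\nu_{ij}\cdot u)\le2F'\zeta .
\]
Therefore $|\nabla P_{ijk}\cdot u|\le F'/16+2\rho^2\zeta$. Also $|\nabla P_{ijk}\cdot(m-z_i)|\le C\chi_{ij}$, because $z_j-z_i$ is parallel to $\nu_{ij}$. With \eqref{eq:speed}, we get
\[
\Delta P_{ijk}\ge\frac\tau2-\frac M{16}-C\int\zeta-CM^{2/3}\qquad\text{for every }k\ne i,j .
\]
Combining this with \eqref{eq:Qpair}, \eqref{eq:waste} and $\Delta Y\ge\Delta f+K-M^{2/3}$ gives
\[
\Delta Q\ge\Delta f+\frac{\beta\tau}2-\frac{\beta M}{16}+\bigl[K-C\beta h^3(K+h)\bigr]-C\beta J-CM^{2/3}.
\]
For large $M$ we have $C\beta h^3\le1$, so the bracket is at least $-h$. This proves \eqref{eq:claim}.

\step{3}{Expectations.}
By Cauchy--Schwarz, the complement of $\Omega_n$ contributes $O(M^{-1})$ to $\E\Delta Q$. Both $\beta\E J$ and $M^{2/3}$ are $o(\beta M)$, since $\beta M=M^{4/5}$. Substituting $\tau=(M+\Delta f)/2$ into \eqref{eq:claim}, we find
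\[
\E\Delta Q\ge(1+\beta/4)\Delta f+\bigl(\tfrac3{16}-o(1)\bigr)\beta M,
\]
where the $o(1)$ term depends only on $S$ and $M$. The lemma follows.
\end{proof}

We now fix such an $M$. We say that a property holds \emph{eventually, uniformly}, if for each $\alpha>0$ there is a deterministic $q_1=q_1(S,T,E,\alpha)$ such that, for every admissible sampler, with probability at least $1-\alpha$ the property holds for all $q\ge q_1$.

\begin{proposition}[Linear growth of the potential]\label{prop:corner}
Under Assumption~\ref{ass}, $Q(q,Z_q)\ge f(q)+q/(4M)$ eventually, uniformly.
\end{proposition}

\begin{proof}
For fixed $n$, let $\mathcal M^n_k$ be the martingale part of $Q_{n+k}-Q_n$, $k\ge0$. Apply Doob's inequality on the ranges of $k$ over which $k+H$ doubles. For $H\ge1$ and $k_0\ge0$, this gives
\begin{equation}\label{eq:doob}
\Prob\bigl(|\mathcal M^n_k|>k/2+H\text{ for some }k\ge k_0\bigm|\G_{s_n}\bigr)\le\frac{CM^2}{k_0+H}.
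\end{equation}
Fix $H$ so that the right side is at most $1/2$ when $k_0=0$. Call $n\ge1$ \emph{favorable} if $f_l\ge f_{n-1}$ for all $l\ge n$. These indices are deterministic, and there are infinitely many because $f\to\infty$.

\step{1}{Entrance.}
We claim that there is $p_0=p_0(S)>0$ such that, for favorable $n$,
\begin{equation}\label{eq:kick}
\Prob(Q_n\ge M^2+2M+H\mid\G_{s_{n-1}})\ge p_0 .
\end{equation}
Here $s_n-s_{n-1}\in[M/2,M]$. Put $G=\sqrt2(B_{s_n}-B_{s_{n-1}})$. Then $D_{ij}(s_n)$ differs from $D_{ij}(s_{n-1})+\nu_{ij}\cdot G$ by at most $CM$. By \eqref{eq:Qbounds}, it suffices that all the latter numbers exceed a suitable constant $H'$ in absolute value.

Fix a vector $v$ with $|\nu_{ij}\cdot v|>2H'+2$ for all pairs. For each pair, at most one integer $l$ satisfies $|D_{ij}(s_{n-1})+l\,\nu_{ij}\cdot v|\le H'+1$. Some $l\in\{0,\dots,N^2\}$ therefore satisfies this for no pair. The event $|G-lv|\le1$ then suffices, and its conditional probability is bounded below. This proves \eqref{eq:kick}.

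\step{2}{Propagation.}
Let $n$ be favorable. Suppose that $Q_n\ge M^2+2M+H$ and that $|\mathcal M^n_k|\le k/2+H$ for all $k$. Since $f_n-f_{n-1}\le M$, Lemma~\ref{lem:drift} and induction on $k$ give
\begin{equation}\label{eq:growth}
Q_{n+k}\ge Q_n+(1+\beta/4)(f_{n+k}-f_n)+\tfrac32k-H\ge M^2+(f_{n+k}-f_{n-1})+k .
\end{equation}
The right side is at least $M^2$, which keeps the lemma applicable.

\step{3}{Repeated attempts.}
Choose favorable indices $n_1<\dots<n_L$ with gaps larger than $k_0$. Attempt $l$ succeeds if the event in \eqref{eq:kick} occurs at $n_l$ and the martingale bound of Step~2 holds for $k<k_0$. Its outcome is known before the next attempt begins, and it succeeds with conditional probability at least $p_0/2$. By \eqref{eq:doob}, inequality \eqref{eq:growth} holds for some $n=n_l$ and all $k$, except on an event of probability at most
\[
(1-p_0/2)^L+CLM^2/k_0 .
\]
This is arbitrarily small if we choose $L$ and then $k_0$. Hence $Q_n\ge f_n+n/2$ eventually, uniformly.

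By Gaussian tail bounds, the oscillation of $B$ on $[s_n,s_{n+1}]$ is at most $\sqrt n$ eventually, uniformly. On that interval we then have $Q-f\ge n/2-C(M+\sqrt n)$, while $q\le q_0+(n+1)M$. The proposition follows.
\end{proof}

\subsection{Completion of the proof}

\begin{proposition}[Growth of the margin]\label{prop:margin}
Under Assumption~\ref{ass}, $D(q,Z_q)>q^{1/3}$ eventually, uniformly.
\end{proposition}

\begin{proof}
Assume first that $N\ge3$. By Lemma~\ref{lem:dichotomy} and Proposition~\ref{prop:corner}, we can choose a large deterministic $q_1$, the same for all samplers, such that with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:good}
Q\ge f(q)+\frac q{4M},\qquad f(q)\ge0,\qquad|B_q|\le q^{2/3},\qquad f(q)+\sqrt2\,\nu_{ik}\cdot B_q\ge q^{2/5}
\end{equation}
for all $q\ge q_1$ and all $i\ne k$. We work on this event. Call $q\ge q_1$ a \emph{contact time} if $D\le q^{1/3}$. The contact times form a closed set, which we may assume to be nonempty.

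\step{1}{All contacts involve the same pair.}
At a contact time $q$, let the path be in $\cC_i$, with $D=D_{ij}$. By \eqref{eq:Qbounds} and \eqref{eq:good},
\begin{equation}\label{eq:third}
L_{ik}\ge D_{ik}\ge f(q)+q/M\qquad(k\ne i,j),
\end{equation}
whereas $L_{ij}\le\rho q^{1/3}/2$. So $\pi_i$ and $\pi_j$ strictly exceed all other weights. By continuity, the pair $\{i,j\}$ is locally constant on the contact set.

Let $s<s'$ be contact times with no contact between them. On $[s,s']$ the path stays in one cell $\cC_i$, and $\int_s^{s'}|m-z_i|\le1$ by \eqref{eq:mean}. Let $\{i,j\}$ be the pair at time $s$. For $k\ne i,j$, combining \eqref{eq:linear}, \eqref{eq:good} and \eqref{eq:third} gives
\[
D_{ik}(s')\ge s/M-\sqrt2\,s^{2/3}-1+(s')^{2/5}>(s')^{1/3}.
\]
Thus the pair at $s'$ is again $\{i,j\}$. Extend the pair across each such gap by this common value. The result is a locally constant function on an interval, so it is constant.

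Denote this pair by $\{i,j\}$. Every other time $q\ge q_1$ lies in an interval without contacts that is adjacent to a contact time. On such an interval the path is in $\cC_i$ or in $\cC_j$. Hence \eqref{eq:mean} and \eqref{eq:third} give $\chi_{ij}\le Ne^{-q^{1/3}}$ for all $q\ge q_1$. By \eqref{eq:pair}, the processes $Y=|D_{ij}|$ and $V^{ij}$ satisfy \eqref{eq:star} on $[q_1,\infty)$. If $N=2$ this conclusion is immediate, since $\chi_{12}=0$.

\step{2}{The last contact.}
Each of the finitely many processes $V^{ij}$ has a law that does not depend on the sampler. By Lemmas~\ref{lem:dichotomy} and~\ref{lem:steep}(ii), there are deterministic $q_3>q_2>q_1$ such that the following holds for all pairs, with probability at least $1-\alpha/2$. The process $V^{ij}$ has a time in $[q_1,q_2]$ that is steep up to $\infty$, and
\[
V^{ij}_q-\max_{[q_1,q_2]}V^{ij}>q^{1/3}+2\qquad(q\ge q_3).
\]
For the pair of Step~1, Lemma~\ref{lem:reflect}(i) gives $|D_{ij}|>q^{1/3}$ on $[q_3,\infty)$. This interval therefore contains no contact time.
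\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(ii)}, except positivity]
Apply Proposition~\ref{prop:margin} with $\alpha/2$. On the resulting event, the path stays in the interior of one cell $\cC_i$ after a deterministic time $q_3$. By \eqref{eq:mean},
\[
\int_{q_0}^\infty|m-z_i|\le\rho q_3+\rho N\int_0^\infty e^{-q^{1/3}}\dd q .
\]
Thus all terms on the right of \eqref{eq:identity}, except those containing $X_T$ and $B_q$, are $O(t)$ with a deterministic constant. The law of the iterated logarithm in $\R^d$ gives
\[
\limsup_{t\downarrow0}\frac{\sqrt2\,\lambda^{-1}\sinh t\,|B_{q(t)}|}{\sqrt{t\log\log(1/t)}}=2\qquad\text{a.s.}
\]
The law of $B$ is the same for all samplers, so a sufficiently small deterministic $b$ gives (i).

Since $\alpha$ is arbitrary, $I_\infty=\lim_{t\downarrow0}I_t$ exists and $D\to\infty$ almost surely. The same computation, with $a_t=1+O(t)$, gives \eqref{eq:lil}. For $i=I_\infty$ and $j\ne i$,
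\[
\nu_{ij}\cdot\Bigl(X_t-\frac{y_i+y_j}2\Bigr)=\frac{\sinh t}\lambda D_{ij}+O(t)>0\qquad\text{for small }t .
\]
So $y_{I_\infty}$ is also the only nearest training point, and it is the only training point that can be the limit of $X_t$. The convergence criterion now follows from \eqref{eq:lil}.
\end{proof}

\subsection{Positivity of the selection probabilities}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:main}\textup{(ii)}]
Fix $i$. For $s>q_0$, let $\mathcal A_s$ be the event that
\[
f(q)+\sqrt2\,\nu_{ij}\cdot(B_q-B_s)\ge q^{2/5}\qquad\text{for all }q\ge s,\ j\ne i .
\]
It is independent of $\G_s$. Intersect a failure for the index $j$ with the independent event $\{\nu_{ij}\cdot B_s\le0\}$, which has probability $1/2$. This shows that
\[
\Prob(\mathcal A_s^{\mathrm c})\le2\sum_{j\ne i}\Prob\bigl(f(q)+\sqrt2\,\nu_{ij}\cdot B_q<q^{2/5}\text{ for some }q\ge s\bigr),
\]
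which tends to zero by Lemma~\ref{lem:dichotomy}. For large $s$, the event $\mathcal A_s\cap\{|Z_s-sz_i|<1\}$ thus has positive probability, by \eqref{eq:support}. On it, $D_{ij}(s)\ge f(s)-1$. As long as $\int_s^q|m-z_i|\le1$, inequality \eqref{eq:linear} gives $D_{ij}(q)\ge q^{2/5}-2$ for all $j\ne i$. If $s$ is large, \eqref{eq:mean} then keeps the integral below $1/2$. So the path never leaves $\cC_i$, and $I_\infty=i$.
\end{proof}

\section{Critical perturbations and explicit windows}\label{sec:sharp}

In this section we label the points so that $d_{12}=2$, and put $\nu=\nu_{12}$ and $\mu=(z_1+z_2)/2$. An error is specified by its rescaled version $u$ in \eqref{eq:Z}.

\subsection{Proof of Theorem~\ref{thm:main}(iii): failure of localization}\label{sec:converse}

\begin{proof}
\step{1}{The error.}
Fix a large $s$, and let $u=0$ before time $s$. From time $s$ on, use $u=-F'\nu$ until $D_{12}\le-1$, then $u=F'\nu$ until $D_{12}\ge1$, and continue alternately. The function $m$ is bounded and Lipschitz in $z$, so each stage has a strong solution. The switching times do not accumulate, because $B$ is continuous and the drift has a locally integrable deterministic bound. This defines an admissible sampler for any initial law.

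\step{2}{Confinement near a segment.}
Let $\Sigma=[z_1,z_2]$. For $z\in[z_1,\mu]$ and $k\ge3$, we have $|z-z_k|\ge2-|z-z_1|\ge|z-z_1|$, and equality throughout would force $z_k=z_2$. The other half of $\Sigma$ is symmetric. By compactness there are $\varepsilon,c>0$ such that, whenever $\dist(z/q,\Sigma)\le\varepsilon$, the point $(q,z)$ lies in $\cC_1\cup\cC_2$ and $\chi_{12}\le Ne^{-cq}$.

By \eqref{eq:support} and independence, for large $s$ the event
\[
|Z_s-s\mu|<1,\qquad\sqrt2\,|B_q-B_s|\le q^{2/3}\quad\text{for all }q\ge s
\]
has positive probability. We work on it, up to the first time after $s$ when $\dist(Z_q/q,\Sigma)=\varepsilon$. Until then, $m$ is a point of $\Sigma$ plus a remainder whose norm has integral at most $1$. So the component of $Z_q-q\mu$ orthogonal to $\nu$ has norm at most $2+q^{2/3}$. When $|D_{12}(q)|>1$, the error has pushed $D_{12}$ toward zero since the last time $q'<q$ with $|D_{12}(q')|=1$. Hence
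\begin{equation}\label{eq:confine}
|D_{12}(q)|\le2+f(q)-f(q')+2q^{2/3}\le q+2+2q^{2/3}.
\end{equation}
It follows that $\dist(Z_q,q\Sigma)\le4+3q^{2/3}<\varepsilon q$. The exit therefore never occurs.

\step{3}{Infinitely many ties.}
If there were only finitely many switches on this event, then for one choice of sign and all large $q$,
\[
-1\le\pm D_{12}(q)\le f(q)\pm\sqrt2\,\nu\cdot B_q+O(1).
\]
When Assumption~\ref{ass} fails, this has probability zero by Lemma~\ref{lem:dichotomy}. So $D_{12}$ has arbitrarily large zeros, and these are ties because the path stays in $\cC_1\cup\cC_2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and hence of Theorem~\ref{thm:intro}.

\subsection{Proof of Theorem~\ref{thm:window}: windows and exponents}

\begin{proof}
\step{1}{A supermartingale.}
Let $\Theta=\sum_{i\ne j}\sqrt{\pi_i\pi_j}=(\sum_i\sqrt{\pi_i})^2-1$. Then
\begin{equation}\label{eq:Theta}
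\frac1{\max_i\pi_i}-1\le\Theta\le N-1 .
\end{equation}
Put $\mathcal Z=\sum_ke^{\ell_k}$ and $\mathcal L=\partial_q+\Delta_z+m\cdot\nabla$. Since $(\partial_q+\Delta_z)\mathcal Z=0$ and $m=2\nabla\log\mathcal Z$, every smooth $g$ satisfies $\mathcal L(g/\mathcal Z)=\mathcal Z^{-1}(\partial_q+\Delta_z)g$. For $g=e^{(\ell_i+\ell_j)/2}$ this gives
\[
\mathcal L\sqrt{\pi_i\pi_j}=-\frac{d_{ij}^2}{16}\sqrt{\pi_i\pi_j}.
\]
Also $\nabla\log\sqrt{\pi_i\pi_j}=\frac12(\frac{z_i+z_j}2-m)$. Thus $\mathcal L\Theta\le-\Theta/4$, and $v=\nabla\log\Theta$ satisfies $|v|\le\rho/2$. Write $u_k=2\lambda^{-1}\sinh t\,E_k(t)$ for $k=1,2$, so that $|u|\le u_1+u_2$. By It\^o's formula, the drift of $\Theta^p$ is
\[
p\Theta^p\Bigl[\frac{\mathcal L\Theta}\Theta+v\cdot u-(1-p)|v|^2\Bigr]
\le-p\Theta^p\Bigl[\frac14-\frac{\rho u_1}2-\frac{u_2^2}{4(1-p)}\Bigr].
\]
The last bracket is $\mathrm d\Gamma_p/\mathrm dq$. So $\Theta^pe^{p\Gamma_p}$ is a nonnegative local supermartingale with initial value at most $(N-1)^p$, and hence a supermartingale.

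At a tie, $\max_i\pi_i\le1/2$ and so $\Theta\ge1$. The maximal inequality gives \eqref{eq:tie-bound}. It also shows that $\Theta\le\theta(t)$ for all $t$, with probability at least $1-\alpha$. If $\theta<1$ on $(0,b]$, there is then no tie in this window, and $|m-z_{I_b}|\le\rho\theta(t)$ there by \eqref{eq:Theta}. Before the window we use $|m-z_{I_b}|\le\rho$. Substitution in \eqref{eq:identity} gives \eqref{eq:explicit}.

\step{2}{Upper bound in \textup{(ii)}.}
Take $E_2(t)=\kappa/t$ and $p=1-4\kappa/\Lambda$. Then $pt\,\Gamma_p(t)\to(\Lambda-4\kappa)^2/16$, and \eqref{eq:tie-bound} gives the upper bound.

\step{3}{Lower bound in \textup{(ii)}.}
With the same $p$, \eqref{eq:RA} gives $F(q)/q\to1-p$. Use the deterministic error $u=-F'\nu$. Fix $\varepsilon\in(0,p)$ and a large $s$, and let $q_*=q(b)\to\infty$. Consider the event
\[
|Z_s-sz_1|<1,\qquad\bigl|\sqrt2(B_q-B_s)+(p-\varepsilon)(q-s)\nu\bigr|\le q^{2/3}\quad(s\le q\le q_*).
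\]
If $\sqrt2B$ is given the drift $-(p-\varepsilon)\nu$ on $[s,q_*]$, the second condition has probability at least $1/2$. On that condition, the logarithm of the Cameron--Martin density is $(p-\varepsilon)^2q_*/4+o(q_*)$. With \eqref{eq:support}, the event therefore has probability at least $\exp(-(p-\varepsilon)^2q_*/4-o(q_*))$.

On this event, as long as $\int_s^q|m-z_1|\le1$ and $q\le q_*$,
\[
|Z_q-qz_1|\le2+q^{2/3}+F(q)+(p-\varepsilon)q\le(1-\varepsilon/2)q .
\]
So $D_{1j}\ge\varepsilon q/2$ for all $j\ne1$, and \eqref{eq:mean} keeps the integral below $1/2$ up to time $q_*$. At that time the path is in $\cC_1$, and $D_{12}(q_*)=\varepsilon q_*+o(q_*)\le2\varepsilon q_*$.

The drift of $D_{12}$ is at most $\rho$. Hence the further event
\[
\sqrt2\,\nu\cdot(B_{(1+\varepsilon)q_*}-B_{q_*})\le-(3+\rho)\varepsilon q_*
\]
forces the path to leave $\cC_1$, which produces a tie after time $q_*$. This event is independent of the first one and has probability $\exp(-(3+\rho)^2\varepsilon q_*/4-o(q_*))$. Since $bq_*\to\Lambda^2/4$, letting $b\downarrow0$ and then $\varepsilon\downarrow0$ gives
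\[
\liminf_{b\downarrow0}b\log\Prob(\cT_b)\ge-\frac{p^2\Lambda^2}{16}=-\frac{(\Lambda-4\kappa)^2}{16}.\qedhere
\]
\end{proof}

\subsection{The critical scale and the examples}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
Part (i) follows from $W_t\to0$. For $E(t)=\kappa/t$ we have $A_E(t)=\kappa(1-t/T)$, and at $\kappa=\Lambda/4$ the law of the iterated logarithm shows that \eqref{eq:criterion} fails. For the fixed-direction error, \eqref{eq:RA} gives $\cR_e(t)\to2\kappa\xi$, and \eqref{eq:lil} gives the limit. If $\kappa\ge\Lambda/4$, then $F'\ge1$ and $f$ is nonincreasing. The first inequality in \eqref{eq:confine} then gives $Z_q/q\to\mu$ on the event of Section~\ref{sec:converse}. This proves (ii).

In (iii), $\Lambda/2-2A_E(t)=(4c+o(1))\sqrt{t\log\log(1/t)}$, while $\limsup_{t\downarrow0}\sqrt2W_t/\sqrt{t\log\log(1/t)}=2$.

Sufficiency in (iv) is Liao's theorem, and it also follows from Theorem~\ref{thm:main}. Conversely, for any envelope, $X_t\to y_i$ implies $m\to z_i$, and then \eqref{eq:identity} gives $\cR_e(t)\to0$ outside a null set. For $e_{T-t}=E(t)\xi$ with $|\xi|=1$, this means $R_E(t)\to0$, and hence $A_E(t)\to0$.
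\end{proof}

\begin{proof}[Proof of Example~\ref{ex}]
For (i), the substitution $x=1/\sigma$ gives $t\int_t^T|e_{T-\sigma}|\sigma^{-1}\dd\sigma\to2\kappa/\pi$. Together with $1/\sinh\sigma=1/\sigma+O(\sigma)$, it also gives $\cR_e(t)=O(t)$. Now apply Theorem~\ref{thm:main} with $E(t)=\kappa/t$.

For (ii), we have $\lambda=1$ and $m=\tanh(Z/2)$. For $k\ge k_0$, with $k_0$ large, put $s_k=k^4$ and $g_k=k^{5/2}$. Let
\[
u=-(-1)^k(s_{k+1}-s_k+g_k+g_{k+1})\qquad\text{on }[s_{k+1}-1,s_{k+1}),
\]
and $u=0$ elsewhere. These impulses alternate in sign and have increasing sizes of order $k^3$. Hence $\int_{q_0}^q|u|=q+o(q)$ and $\int_{q_0}^qu=O(q^{3/4})$. In view of \eqref{eq:RA}, this means $A_E\to1/2=\Lambda/4$ and $\cR_e\to0$.

Let $z^*$ start from $(-1)^{k_0}g_{k_0}$ at time $s_{k_0}$ and have derivative $(-1)^k+u$ on $[s_k,s_{k+1})$. Then $z^*(s_k)=(-1)^kg_k$, and $(-1)^kz^*\ge g_k$ on $[s_k,s_{k+1}-1]$. With positive probability,
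\[
|Z_{s_{k_0}}-z^*(s_{k_0})|<1,\qquad\sqrt2\,|B_q-B_{s_{k_0}}|\le q^{9/16}\quad\text{for all }q\ge s_{k_0}.
\]
As long as $|Z-z^*|\le g_k/2$ on the $k$th period $[s_k,s_{k+1}]$, that period contributes at most $3$ to $\int|m-(-1)^k|$. Up to a first violation we therefore have $|Z-z^*|\le1+(k+1)^{9/4}+3k<g_k/2$, so no violation occurs. Thus $Z_q=O(q^{3/4})$, and $X_t=a_tZ_q/q\to0$.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

For a finite training set, whether an error envelope forces the selection of one training point is decided by a scalar Brownian boundary-crossing condition. The geometry enters this condition only through the minimal separation. Under the condition, the nonlinear part of the score affects the terminal expansion only at order $t$, and convergence depends on the signed response alone. The condition $A_E\to0$ of \cite{liao} describes exactly the case in which all errors below the envelope give convergence. Selection persists up to the critical amplitude $\Lambda/4$, and so does convergence for errors whose response cancels.

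The results concern continuous time and deterministic envelopes imposed along the generated trajectory. The window in Theorem~\ref{thm:main} is uniform over errors and initial laws, but its proof gives no useful dependence on $S$. The dimension-free bounds of Theorem~\ref{thm:window} are effective when $\Gamma_p(t)\to\infty$. This covers the envelopes of \cite[Theorem~2.1]{liao} and $\kappa/t$ for all $\kappa<\Lambda/4$, but not every envelope satisfying the criterion.

\appendix
\section{Steep times of Brownian motion with a deterministic drift}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Reverse time by setting $U_x=V_n-V_{n-x}$ for $0\le x\le n$. In its own filtration, $U$ is $\sqrt2$ times a Brownian motion plus a continuous deterministic function, and $U_0=0$. Call $x$ \emph{good} if
\[
U_x-U_{x'}\ge C_*\log(1+x-x')\qquad\text{for all }0\le x'\le x .
\]
This says that $n-x$ is steep up to $n$. For (i) we need a good $x$ with $U_x\ge\max U-M^{1/40}$. Put $H=C_*\log(1+M)$. For $y\ge0$, let $\tau_y$ be the first time $U$ reaches $y$, with $\tau_y=\infty$ if this does not happen by time $n$.

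\step{1}{One level.}
We claim that there is $c\in(0,1/2)$, depending only on $\rho$, with the following property. Given the past at a finite $\tau_y$, the event
\begin{equation}\label{eq:level}
\tau_{y+4H}<\infty,\quad\text{and no good }x\le\tau_{y+4H}\text{ has }U_x\ge y
\end{equation}
has probability at most $1-cM^{-1/80}$.

By the strong Markov property, the remaining path $U_{\tau_y+\cdot}-y$ on $[0,n-\tau_y]$ is conditionally $\sqrt2$ times a Brownian motion plus a deterministic function. Let $P$ be its law. For $1\le k\le M$, let $\mathcal E_k$ be the set of paths whose first visit to $H$ lies in $(k-1,k]$. If $\sum_kP(\mathcal E_k)\le1/2$, the claim is clear, so assume otherwise. Define
\[
g_k(x)=2C_*\log\frac{1+k}{1+(k-x)_+}.
\]
These functions are nondecreasing and satisfy $g_k(0)=0$, $g_k\le2H$ and $\int(g_k')^2\le4C_*^2$.

The translated sets $\mathcal E_k+g_k$ are pairwise disjoint. Indeed, for $k<l$ we have $g_l\le g_k$ on $[0,k]$. If $\omega+g_k=\omega'+g_l$ with $\omega\in\mathcal E_k$, then $\omega'\ge\omega$ up to time $k$. So $\omega'$ reaches $H$ by time $k$ and does not belong to $\mathcal E_l$.

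Put $\eta=1/80$. The Cameron--Martin densities of the shifts $g_k$ have moments of each fixed order bounded in terms of $C_*$. H\"older's inequality therefore gives $P(\mathcal E_k+g_k)\ge c_1P(\mathcal E_k)^{1+\eta}$, with $c_1=c_1(\rho)>0$. By disjointness and convexity,
\[
P\Bigl(\bigcup_k(\mathcal E_k+g_k)\Bigr)\ge c_1M^{-\eta}\Bigl(\sum_kP(\mathcal E_k)\Bigr)^{1+\eta}\ge cM^{-\eta}.
\]

It remains to check that \eqref{eq:level} fails on this union. Let $\widetilde\omega=\omega+g_k$, where $\omega$ first reaches $H$ at $x\in(k-1,k]$. For $0\le x'\le x$,
\[
\widetilde\omega(x)-\widetilde\omega(x')\ge g_k(x)-g_k(x')\ge2C_*\log\Bigl(1+\frac{x-x'}2\Bigr)\ge C_*\log(1+x-x').
\]
Moreover $H\le\widetilde\omega(x)\le3H$. Before $\tau_y$ we have $U\le y$, so the choice of $H$ gives the required inequality for those earlier times as well. Thus $\tau_y+x$ is good, has height at least $y$, and precedes $\tau_{y+4H}$. This proves the claim.

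\step{2}{Many levels.}
The event \eqref{eq:level} is determined at time $\tau_{y+4H}$. We may therefore iterate the claim over $L=\lfloor(M^{1/40}-1)/(4H)\rfloor$ consecutive levels:
\[
\Prob\bigl(\tau_{y+4HL}<\infty,\ \text{no good $x$ has }U_x\ge y\bigr)\le\exp\bigl(-cLM^{-1/80}\bigr).
\]
We exclude these events for all integers $0\le y\le2M$. We also exclude $\{\max U>2M\}$, which has probability at most $e^{-M/4}$ by the one-sided bound on the increments of $\phi$. For large $M$ the total excluded probability is at most $M^{-6}$.

If $\max U\le M^{1/40}$, the good time $x=0$ is sufficient. Otherwise take $y=\lceil\max U-M^{1/40}\rceil$. Then $y+4HL\le\max U$, so some good $x$ has $U_x\ge y$. This proves (i).

\step{3}{Infinite horizon.}
Apply (i) with $n=M$. With probability tending to one as $M\to\infty$, there is a time $s$ that is steep up to $M$ with $V_s\le V_0+M^{1/40}$, and also $V_x\ge V_0+x^{2/5}$ for all $x\ge M$. For large $M$ and $x\ge M$ we have $x^{2/5}\ge M^{1/40}+C_*\log(1+x)$. Hence $s$ is steep up to $\infty$, which proves (ii).
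\end{proof}

\begin{thebibliography}{99}
\bibitem{ainr} A.~Alieva, G.~Iyer, A.~Novikov and L.~Ryzhik, Support recovery of diffusion models under the manifold hypothesis, arXiv:2611.18738, 2026.
\bibitem{anderson} B.~D.~O. Anderson, Reverse-time diffusion equation models, \emph{Stochastic Process. Appl.} 12 (1982), 313--326.
\bibitem{ashiq} M.~H. Ashiq, S.~Arora, A.~N. Harish, I.~Kharbanda, H.~Y. Tseng and G.~G. Chrysos, Why DDIM hallucinates more than DDPM: a theoretical analysis of reverse dynamics, arXiv:2605.06831, 2026.
\bibitem{baptista} R.~Baptista, A.~Dasgupta, N.~B. Kovachki, A.~Oberai and A.~M. Stuart, Memorization and regularization in generative diffusion models, arXiv:2501.15785, 2025.
\bibitem{biroli} G.~Biroli, T.~Bonnaire, V.~De Bortoli and M.~M\'ezard, Dynamical regimes of diffusion models, \emph{Nature Commun.} 15 (2024), 9957.
\bibitem{cao} R.~Cao, Y.~Wu and N.~Chandramoorthy, On the robustness of distribution support under diffusion guidance, arXiv:2605.07220, 2026.
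\bibitem{csr} G.~Cardona, A.~Sarlette and P.~Rouchon, Exponential stabilization of quantum systems under continuous non-demolition measurements, arXiv:1906.07403, 2019.
\bibitem{itomckean} K.~It\^o and H.~P. McKean, \emph{Diffusion Processes and Their Sample Paths}, Springer, 1965.
\bibitem{li} X.~Li, Z.~Shen, Y.-P. Hsieh and N.~He, When scores learn geometry: rate separations under the manifold hypothesis, arXiv:2509.24912, 2025.
\bibitem{liao} Z.~Liao, Terminal localization of empirical reverse diffusions under singular score errors, arXiv:2610.40374, 2026.
\bibitem{liuzuazua} K.~Liu and E.~Zuazua, Convergence of singular dynamics driven by mixed logarithmic heat gradients, arXiv:2605.12231, 2026.
\bibitem{montanari} A.~Montanari, Sampling, diffusions, and stochastic localization, arXiv:2305.10690, 2023.
\bibitem{pidstrigach} J.~Pidstrigach, Score-based generative models detect manifolds, \emph{Adv. Neural Inf. Process. Syst.} 35, 2022.
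\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole, Score-based generative modeling through stochastic differential equations, \emph{ICLR}, 2021.
\end{thebibliography}

\end{document}
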